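# When can energy savings alone hold a bird echelon together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Hendrickx found that identical selfish birds have no echelon equilibrium at the observed spacings in a fixed-wing model whose squared vortex core radius grows linearly downstream. We establish two limits of this result. First, it fails under arbitrarily small changes of the core radius. There are nondecreasing core laws, equal to theirs outside an arbitrarily short interval, for which flocks of every size have an echelon that is a strict local Nash equilibrium. The gaps are three to four wingspans, no follower gains from a small move in the plane, and the echelon is locally stable under longitudinal gradient play. The same holds if core growth is delayed by about three wingspans.

We then keep their core law and let the birds differ in weight. For spacings in a fixed range, a local equilibrium requires a weight ratio exponential in the flock size. This order is attained with two-hop interactions. When all pairs interact, no choice of weights supports arbitrarily long echelons.

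## I. Introduction

A migrating bird can save energy by flying in the upwash of another [1], [2]. Whether this incentive suffices to hold a line formation together is less clear. Such formations have been obtained from modified wake models [3], [4]. In [4], for example, the upwash carries a Gaussian factor that peaks at a prescribed distance, and the analysis lets each agent feel at most one other. The flapping model of [5] predicts the position of a single follower that has no effect on its leader.

Shi and Hendrickx [6] showed that the effect of a bird on the one ahead matters. They gave conditions on the inter-agent benefit under which no echelon is even a stationary point for selfish agents. They checked such conditions numerically for a horseshoe vortex with a diffusing core, covering gaps from 0.5 to 14 m for Canada geese, and concluded that fixed-wing energy savings do not explain the echelon. The later computations in [7] agree, and recover line formations by adding collision avoidance or visual comfort.

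Our contribution is to show how far this negative result extends in two directions.

1. *The core law.* The result cannot be extended to all nondecreasing core laws, or even to those uniformly close to the law of [6]. If the core growth rate rises steeply enough between three and four wingspans downstream, identical birds have a locally stable echelon that is a strict local Nash equilibrium. This holds for every flock size and interaction range, with the effects of rear birds included (Theorem 4).
2. *The weights.* Under the law of [6], with longitudinal gaps between half a wingspan and ten wingspans and lateral gaps between one and two times that of [6], a local equilibrium of $n$ followers needs a weight ratio $e^{\Omega(n)}$. The ratio $5^n$ suffices for the two-hop interactions of [6]. If all pairs interact, $n$ is bounded whatever the weights (Theorem 5).

Both results come from the sum of the benefits that two birds give each other. Without dissipation this sum does not depend on their longitudinal distance, by Munk's stagger theorem [8]. Its slope was used in [6] to treat cooperative birds. For selfish birds we use its curvature.

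Section II formulates the problem. Sections III and IV prove existence and the lower bound for general benefits. Section V applies them to the fixed-wing model, and Section VI concludes. The wake estimates are proved in the Appendix.

## II. Preliminaries

### A. Notations

For a function of a longitudinal distance $d$ and a lateral distance $s$, a prime denotes $\partial/\partial d$. Variables used as subscripts denote partial derivatives. We write $\|\cdot\|$ for the Euclidean norm and $\zeta(p)=\sum_{k\ge1}k^{-p}$.

We use the Poincaré–Miranda theorem [9]: a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for every $i$, its $i$th component has opposite signs on the two faces normal to the $i$th axis.

### B. Echelon formation, benefits and equilibria

A leader $0$ is fixed at the origin, and followers $i\in V=\{1,\dots,n\}$, $n\ge2$, have positions $p_i=(x_i,y_i)$. Flight is in the positive $x$ direction. Given compact intervals $\mathcal P=[\ell,L]$ and $\mathcal S$ of positive numbers, an *echelon* is a configuration with

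$$d_i:=x_{i-1}-x_i\in\mathcal P,\qquad s_i:=y_{i-1}-y_i\in\mathcal S,\qquad i\in V.$$

The distances $d_{ij}=|x_i-x_j|$ and $s_{ij}=|y_i-y_j|$ of agents with $|i-j|=k$ then satisfy $(d_{ij},s_{ij})\in\Omega_k:=k\mathcal P\times k\mathcal S$.

Agent $j$ has weight $w_j>0$, and its wake is proportional to this weight. For an interaction range $1\le h\le\infty$, the benefit of agent $i$ is

$$f^{(i)}=\sum_{0<|i-j|\le h}w_j f(p_i-p_j).$$

All sums over pairs below are restricted to $0<|i-j|\le h$. The setting of [6] has $h=2$, equal weights and a single lateral gap.

An echelon is a *local Nash equilibrium* (local NE) if each $x_i$, $i\in V$, locally maximizes $f^{(i)}$ when all other coordinates are fixed. It is a *planar* local NE if the same holds for $p_i$, and it is *strict* if the maxima are strict. The definition in [6] allows deviations of any length. The proofs there use only stationarity, however, so they also exclude local NE. All our existence claims concern local NE.

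### C. Problem formulation

*Problem 1.* For which benefits and weights can arbitrarily long echelons be local NE?

**Assumption 1.** The function $f(x,y)$ is even in $y$ and is $C^2$ for $x\ne0$.

For $d>0$, define the *mutual benefit*, the *pull* and the *push* by

$$M(d,s)=f(d,s)+f(-d,s),\qquad T=-M',\qquad g(d,s)=-f_x(d,s).$$

Then $f_x(-d,s)=T-g$. With $T_{ij}=T(d_{ij},s_{ij})$, and likewise for $g$, every echelon satisfies

$$F_i:=\frac{\partial f^{(i)}}{\partial x_i}=\sum_{j<i}w_j(T_{ij}-g_{ij})-\sum_{j>i}w_jg_{ij},\tag{1}$$

$$\frac{\partial F_i}{\partial x_i}=\sum_{j<i}w_j(g'_{ij}-T'_{ij})-\sum_{j>i}w_jg'_{ij}.\tag{2}$$

Thus each agent is pulled forward by those ahead and pushed backward by all its neighbors. At a local NE, (1) is zero and (2) is nonpositive. If (1) is zero and (2) is negative for all $i\in V$, the echelon is a strict local NE.

## III. Existence of a stable local NE

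In this section all weights equal one.

### A. Three agents case

For $n=2$ and $h=1$, with equal lateral gaps, stationarity reads

$$T(d_2)=g(d_2),\qquad T(d_1)=g(d_1)+g(d_2).$$

If the gaps are nearly equal, the middle agent needs about twice the pull of the last one. A slowly decreasing pull cannot provide this. A steeply increasing pull can, because the middle agent then only has to fall back a little. In a long flock the total push on an agent stays bounded, which suggests that one steep rise can serve all agents.

### B. General case

Let

$$c_1=\max_{\Omega_1}|g'|,\qquad c_k=\max_{\Omega_k}(|g'|+|T'|)\quad(k\ge2),\qquad \sigma=\sum_{k\ge1}k^2c_k.$$

Let $\tau$ and $\bar\tau$ be the minimum and maximum of $T'$ on $\Omega_1$.

**Assumption 2.**

(a) $g\ge0$ on $\Omega_1$, and $0\le T\le g$ on $\Omega_k$ for $k\ge2$.

(b) For $s\in\mathcal S$, $T(\ell,s)<g(\ell,s)$ and $T(L,s)>2\sum_{k\ge1}\max_{\Omega_k}g$.

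(c) $\tau>4\sigma$.

**Theorem 1.** Under Assumptions 1 and 2, for every $n$, $h$ and $(s_i)\in\mathcal S^n$, exactly one $(d_i)\in\mathcal P^n$ gives a local NE. It is strict, with $\partial F_i/\partial x_i<-\tau/2$.

*Proof.* By (1), (a) and (b), we have $F_i<0$ whenever $d_i=\ell$ and $F_i>0$ whenever $d_i=L$. The Poincaré–Miranda theorem gives a zero of $F$ in the interior of $\mathcal P^n$. By (2),

$$\partial F_i/\partial x_i\le-\tau+2\sum_kc_k<-\tau/2,$$

so this zero is a strict local NE.

For uniqueness, say that gap $m$ *separates* agents $i$ and $j$ if $\min(i,j)<m\le\max(i,j)$. The Jacobian $K_{im}=\partial F_i/\partial d_m$ has the form

$$K=\operatorname{diag}(T'_{i,i-1})+B,\qquad |B_{im}|\le\sum_{j:\ m\text{ separates }i,j}c_{|i-j|}.\tag{3}$$

A gap separates at most $k$ unordered pairs with $|i-j|=k$. Hence $\sum_i|B_{im}|\le2\sigma$, and $\|Kz\|_1\ge(\tau-2\sigma)\|z\|_1$ for all $z$. The same bound holds for the average of $K$ along any segment in $\mathcal P^n$. Therefore $F$ is injective on $\mathcal P^n$. ∎

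Next, let each follower climb its own benefit, with the lateral positions fixed:

$$\dot x_i=F_i,\qquad i\in V.\tag{4}$$

The main term in (3) makes each agent follow its predecessor. The remaining terms couple agents in both directions, and we absorb them by choosing suitable coefficients in a Lyapunov function.

**Theorem 2.** The equilibrium of Theorem 1 is locally exponentially stable for (4). The position errors $e$ of the linearized system satisfy

$$\|e(t)\|^2\le\frac{\bar\tau}{\tau-4\sigma}\|e(0)\|^2,\qquad t\ge0,$$

for every $n$ and $h$.

*Proof.* Set $e_0=0$ and $z_m=e_m-e_{m-1}$. The linearization is $\dot e=-Kz$, with $K$ evaluated at the equilibrium. Since $K$ is invertible, there is a vector $\nu$ with $\sum_i\nu_iK_{im}=1$ for all $m$. By (3),

$$|T'_{m,m-1}\nu_m-1|\le2\sigma\|\nu\|_\infty.$$

This first gives $\|\nu\|_\infty\le1/(\tau-2\sigma)$, and then

$$\frac{\tau-4\sigma}{\bar\tau(\tau-2\sigma)}\le\nu_m\le\frac1{\tau-2\sigma}.\tag{5}$$

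Let $W=\sum_i\nu_ie_i^2$. Writing $e_i=e_m+(e_i-e_m)$, we obtain

$$\dot W=-2\sum_me_mz_m-2\sum_{i,m}\nu_iB_{im}(e_i-e_m)z_m.$$

The first term equals $-e_n^2-\|z\|^2$. To bound $\sum_{i,m}|B_{im}||e_i-e_m||z_m|$, apply (3) and group the terms by pairs. A pair $i<j$ with $j-i=k$ contributes at most

$$c_k\sum_{m=i+1}^j\big(|e_i-e_m|+|e_j-e_m|\big)|z_m|\le c_k\Big(\sum_{m=i+1}^j|z_m|\Big)^2\le kc_k\sum_{m=i+1}^jz_m^2.$$

The total is at most $\sigma\|z\|^2$. Hence

$$\dot W\le-\frac{\tau-4\sigma}{\tau-2\sigma}\|z\|^2.$$

Since $z=0$ only when $e=0$, the linearization is exponentially stable, and so is (4) locally. The error bound follows from $W(t)\le W(0)$ and (5). ∎

## IV. A lower bound on the weight ratio

Suppose now that the pull decreases with distance. After (2) is multiplied by $w_i$, each $g'_{ij}$ appears with opposite signs for the two agents of its pair. The pushes can therefore only pass concavity along the flock, while the pull uses some up at every link. The only supply is the fixed leader, so the agents far from it must be light. The next result makes this precise.

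**Assumption 3.** There are constants $c,C,\lambda>0$ such that:

(a) $T\le C$ and $T'\le-\lambda$ on $\Omega_1$;

(b) $g\ge ck^{-3}$ and $|g'|\le Ck^{-4}$ on $\Omega_k$ for $k\ge1$;

(c) $g-T\ge ck^{-3}$ and $T'\le0$ on $\Omega_k$ for $k\ge2$.

**Theorem 3.** Let Assumptions 1 and 3 hold, and put $\theta=c\lambda/(2C^2)$. For any $h$, if an echelon is a local NE, then

$$\frac{\max_iw_i}{\min_iw_i}\ge\sqrt{\frac{\lambda}{3C}}\;e^{\theta n/2}.\tag{6}$$

If $h=\infty$, then $n$ is bounded by a constant depending only on $c$, $C$ and $\lambda$.

*Proof.* Normalize $\max_iw_i=1$. For $j\in V$, the equation $F_j=0$ gives

$$\sum_{i\ne j}\frac{w_i}{|i-j|^3}\le\frac Cc\,w_{j-1}.\tag{7}$$

Set $\omega_0=0$ and $\omega_j=e^{\theta j}$ for $j\in V$. By (2),

$$0\ge\sum_{j\in V}\omega_jw_j\frac{\partial F_j}{\partial x_j}=\sum_{i<j}w_iw_j\big[(\omega_j-\omega_i)g'_{ij}-\omega_jT'_{ij}\big].$$

Let $A=\sum_{j\in V}\omega_jw_{j-1}w_j$. For $i<j$ we have $0\le\omega_j-\omega_i\le\theta(j-i)\omega_j+\mathbf 1_{\{i=0\}}$. Assumption 3 and (7) now yield

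$$\lambda A\le C\theta\sum_{j\in V}\omega_jw_j\sum_{i<j}\frac{w_i}{(j-i)^3}+C\zeta(4)\le\frac\lambda2A+C\zeta(4).$$

Thus $A\le3C/\lambda$. Keeping only the term $j=n$ of $A$ proves (6).

Let $h=\infty$ and $n\ge4$, and choose $m$ with $w_m=1$. By (7), each of the agents $0,\dots,n-1$, except possibly $m-1$, has weight at least $c/(Cn^3)$. One of the pairs $\{n-4,n-3\}$ and $\{n-2,n-1\}$ avoids $m-1$. Hence

$$\frac{c^2e^{\theta(n-3)}}{C^2n^6}\le A\le\frac{3C}\lambda,$$

which bounds $n$. ∎

## V. An application to the fixed-wing wake model

All birds have wingspan $2b$, and we take $b$ as the unit of length. The parameters of [6] are

$$a=\pi/4,\qquad\beta=1+a,\qquad r=0.04,\qquad D=1.05\times10^{-4}.$$

There, the lateral gap is $\beta$, the observed longitudinal gaps are taken to lie in $[1,8]$, and the squared core radius at distance $d$ is $R_0(d)=r^2+Dd$. We call a $C^2$ law $R$ on $[0,\infty)$ *admissible* if

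$$r^2\le R\le R_0,\qquad 0\le R'\le2D.$$

In particular, the core never shrinks. Put

$$H(x,u)=\frac{x\rho_0}{x^2+r^2}-\ln(\rho+x),\qquad\rho_0^2=x^2+u^2+r^2,\qquad\rho^2=x^2+u^2+R(|x|).$$

A bird with circulation $\Gamma$, proportional to its weight, induces the upwash $\frac{\Gamma}{4\pi}[H_u(x,y+a)-H_u(x,y-a)]$. For $R=R_0$ this is [6, eq. (16)]. The benefit is the average of this upwash over the receiving wing $[y-1,y+1]$.

Let $\langle\psi\rangle_s$ be the mean of $\psi(u)$, where $u=s+\xi+\eta$ and $(\xi,\eta)$ is uniform on $[-a,a]\times[-1,1]$. Define

$$\Delta_s\psi=\psi(s-\beta)+\psi(s+\beta)-\psi(s-1+a)-\psi(s+1-a)=\pi\langle\psi_{uu}\rangle_s.$$

After dropping the factor $\Gamma/(8\pi)$, the benefit is $f(x,y)=\Delta_yH(x,\cdot)$, which satisfies Assumption 1. Since $(\rho+d)(\rho-d)=u^2+R$, we have

$$M=-\Delta_s\ln(u^2+R),\qquad T=R'\,\Delta_s(u^2+R)^{-1},\tag{8}$$

$$T'=R''\,\Delta_s(u^2+R)^{-1}-(R')^2\,\Delta_s(u^2+R)^{-2}.\tag{9}$$

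The formula for $M$ is from the Appendix of [6].

Suppose $s=\beta+\delta$ with $|\delta|\le0.005$. The four arguments in $\Delta_s$ are then $\delta$, $2\beta+\delta$, $2a+\delta$ and $2+\delta$. With $Q=(\delta^2+R)^{-1}-0.66$, it follows that

$$R'Q\le T\le R'/R,\qquad T'\ge R''Q-(R'/R)^2\quad\text{if }R''\ge0.\tag{10}$$

The remaining estimates are proved in the Appendix. They show in particular that the push is nearly an inverse-cube law.

**Lemma 1.** Let $R$ be admissible, $d\ge1$ and $q=\sqrt{d^2+u^2}$.

(i) We have $g=\pi\langle\gamma\rangle_s$ for a function $\gamma(d,u)$ with

$$|\gamma-q^{-3}|\le\frac{0.022}{d}q^{-3},\qquad|\gamma'+3dq^{-5}|\le\Big(\frac{0.14}d+6|R''|\Big)q^{-4}.$$

In particular, $g>0$ and $|g'|\le(10+19|R''|)d^{-4}$.

(ii) $|f_y(d,s)|\le32d^{-3}$, $|f_{yy}(d,s)|\le130d^{-4}$ and $|g_s|\le90d^{-4}$.

(iii) Let $k\ge2$, $k\le d\le20k$, $1.78k\le s\le2\beta k$, $R'(d)=D$ and $R''(d)=0$. Then

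$$0\le T\le g-10^{-4}k^{-3},\qquad-10^{-6}k^{-4}\le T'\le0,$$

$$|M_s|\le\frac{2.3}{k^3-k},\qquad|M_{ss}|\le\frac4{(k-1)^4},\qquad|T_s|\le\frac{10^{-3}}{(k-1)^5}.$$

### A. Identical birds

We say that an admissible law has an *onset* on $[\ell,L]\subset[6,8]$ if $R'=D$ on $[12,\infty)$ and, for some $\mu\ge1.5D$,

$$R'(\ell)\le0.05D,\qquad0.9D\le R'(L)\le D,\qquad\mu\le R''\le10\mu\ \text{ on }[\ell,L].$$

**Theorem 4.** Let $R$ be admissible with an onset on $\mathcal P=[\ell,L]$, and let $\mathcal S=[\beta-0.005,\beta+0.005]$. For equal weights, every $n\ge2$ and every $1\le h\le\infty$, the following hold.

(a) For any lateral gaps in $\mathcal S$, including $s_i=\beta$, there is exactly one local NE with longitudinal gaps in $\mathcal P$. It is strict and has the stability properties of Theorem 2.

(b) For some lateral gaps in $\mathcal S$, this echelon is a strict planar local NE.

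*Proof.* (a) We verify Assumption 2. On $\Omega_k$ with $k\ge2$ we have $d\ge12$, so Lemma 1(iii) applies. Together with $g>0$, it gives Assumption 2(a).

On $\Omega_1$ we have $0.0016\le R\le0.00244$ and $R'\le D$. In particular, $Q\ge405$. By (10) and Lemma 1(i),

$$T(\ell,s)<0.0033<0.0046<0.99\pi(64+3.58^2)^{-3/2}\le g(\ell,s),$$

$$T(L,s)>0.038>0.036>2.02\pi\zeta(3)6^{-3}\ge2\sum_k\max_{\Omega_k}g.$$

This is Assumption 2(b). Finally, $\tau\ge405\mu-0.0044$, while

$$\sigma\le(10\cdot6^{-4}+10^{-6})\zeta(2)+190\cdot6^{-4}\mu\le0.0127+0.15\mu.$$

Since $\mu\ge1.575\times10^{-4}$, we get $\tau>4\sigma$ and $\tau>0.059$. Theorems 1 and 2 apply.

(b) The outward derivative of the benefit of agent $i$ is

$$G_i:=-\frac{\partial f^{(i)}}{\partial y_i}=\sum_{j<i}M_s(d_{ij},s_{ij})-\sum_{j\ne i}f_y(d_{ij},s_{ij}).$$

Write $\delta=s_i-\beta$ and $R=R(d_i)$. By (8), $M(d_i,s_i)$ consists of $-\ln(\delta^2+R)$ and three other terms, whose arguments $u$ exceed $1.56$. These three terms contribute at most $2/(2a+\delta)+2/(2+\delta)<2.3$ to $G_i$ in absolute value. Lemma 1(ii) and (iii) bound the rest, giving

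$$\Big|G_i+\frac{2\delta}{\delta^2+R}\Big|\le2.3+\frac{2.3}4+\frac{64\zeta(3)}{6^3}<3.3.$$

At $|\delta|=0.005$ we have $2|\delta|/(\delta^2+R)>4$. So $G_i$ has opposite signs at the two ends of $\mathcal S$, whatever the other gaps are. The signs of $F_i$ in the proof of Theorem 1 hold for all lateral gaps in $\mathcal S$. The Poincaré–Miranda theorem on $\mathcal P^n\times\mathcal S^n$ therefore gives an echelon with $F=G=0$.

It remains to check the Hessian of $f^{(i)}$ in $p_i$. Theorem 1 gives $f^{(i)}_{x_ix_i}<-0.029$. Splitting the terms as above,

$$f^{(i)}_{y_iy_i}\le-\frac{2(R-\delta^2)}{(R+\delta^2)^2}+\frac6{1.56^2}+4\zeta(4)+\frac{260\zeta(4)}{6^4}<-500,$$

$$|f^{(i)}_{x_iy_i}|\le D\Big(\frac{0.01}{r^4}+\frac6{1.56^3}\Big)+10^{-3}\zeta(5)+\frac{180\zeta(4)}{6^4}<1.$$

Since $0.029\cdot500>1$, the Hessian is negative definite. ∎

An onset can be inserted into $R_0$ while changing the core radius as little as we wish.

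**Proposition 1.** For every $d_0\in(6,8)$ and $\varepsilon>0$, there is an admissible law with an onset that equals $R_0$ outside $(d_0-\varepsilon,d_0+\varepsilon)$ and satisfies $|R-R_0|\le\varepsilon D$ everywhere.

*Proof.* Shrink $\varepsilon$ so that $\varepsilon\le1/2$ and the interval lies in $(6,8)$. Take $R(0)=r^2$ and $R'=D\varphi$, where $\varphi$ is $C^1$ and equals one outside the interval.

On the first quarter of the interval, let $\varphi$ fall to zero and rise back to one, with an affine stretch from $0.05$ to $0.9$. This stretch has slope greater than $1.5$ and serves as $[\ell,L]$. The integral of $1-\varphi$ over this quarter is less than $\varepsilon/2$. On the rest of the interval, cancel it by a bump with $1\le\varphi\le2$. The resulting law has the stated properties. ∎

*Remark 1.* We have $0<\partial_R\ln(\rho+x)=(\rho-x)/(2\rho(u^2+R))\le r^{-2}$. So this perturbation changes $f$ by at most $2\varepsilon D/r^2$ on the whole plane. No condition that is open in the uniform norm of $f$ can therefore both hold for the benefit of [6] and exclude local NE with gaps in $[1,8]$. The perturbation is not small in $R'$.

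*Remark 2.* A delay in the diffusion also produces an onset. Let $\varphi=R'/D$ be $C^1$ and nondecreasing, zero on $[0,6]$, one on $[7,\infty)$, and affine from $\varphi(6.25)=0.05$ to $\varphi(6.75)=0.9$. For the geese of [6], with $b=0.75$ m, Theorem 4 gives echelons of every length with all gaps between 4.6 and 5.1 m. The core radius differs from that of [6] by at most $(\sqrt{r^2+7D}-r)b$, which is less than 7 mm. Slow initial decay followed by faster decay is a familiar feature of aircraft vortices [10], [11]. We do not claim that bird wakes have an onset at this particular distance.

### B. Birds of different weights

We now return to the unmodified wake of [6].

**Theorem 5.** Let $R=R_0$, $\mathcal P=[1,20]$ and $\mathcal S=[\beta,2\beta]$. There are absolute constants $\kappa_0,\theta_0,N>0$ such that the following hold.

(a) For every $h$, an echelon that is a local NE has $\max_iw_i/\min_iw_i\ge\kappa_0e^{\theta_0n}$.

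(b) For $h=\infty$ and $n>N$, no echelon is a local NE, whatever the weights.

(c) For $h=2$, every $n\ge2$ and $w_i=5^{-i}$, there is a strict local NE with $s_i=\beta$ and $d_i\in(3.3,5.5)$.

Consequently, for $h=2$, the longest local NE echelon with weight ratio at most $\kappa$ has $\Theta(\log\kappa)$ birds as $\kappa\to\infty$.

*Proof.* For (a) and (b), we apply Theorem 3. Assumption 3 follows from Lemma 1 and the compactness of $\Omega_1$, once we know that $T'<0$ on $\Omega_1$. By (9), this amounts to $\Delta_s(u^2+R)^{-2}>0$, where $R\le0.0037$.

If $s-\beta\ge\sqrt R$, this holds because $(u^2+R)^{-2}$ is strictly convex for $u\ge\sqrt R$. Otherwise the term at $u=s-\beta$ exceeds $(2R)^{-2}>10^4$, while the two subtracted terms total less than one.

For (c), let all longitudinal gaps lie in $[3.3,5.5]$. Omitting the terms of absent agents, (1) becomes

$$\frac{F_i}{w_{i-1}}=(T-g)_{i,i-1}+5(T-g)_{i,i-2}-\frac{g_{i,i+1}}{25}-\frac{g_{i,i+2}}{125}.$$

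Note that $\langle u^2\rangle_\beta=\beta^2+(1+a^2)/3<3.73$. At $d_i=3.3$, (10), Lemma 1(i) and Jensen's inequality in $u^2$ give

$$T_{i,i-1}<0.054<0.055<0.99\pi(3.3^2+3.73)^{-3/2}\le g_{i,i-1}.$$

The other terms are negative, so $F_i<0$. At $d_i=5.5$, (10) gives $T_{i,i-1}>0.048$. Also $T_{i,i-2}\ge0$, and the pushes total at most

$$1.01\pi\Big(\frac1{5.5^3}+\frac5{8.8^3}+\frac1{25\cdot3.3^3}+\frac1{125\cdot6.6^3}\Big)<0.047.$$

So $F_i>0$. The Poincaré–Miranda theorem gives an interior zero of $F$.

For all interacting pairs we have $d\ge3.3$ and $q\le1.5d$. Lemma 1(i) then gives $-\gamma'\ge0.97\cdot3dq^{-5}$. Thus $g'_{i,i-2}<0$ and, by Jensen's inequality,

$$-g'_{i,i-1}\ge0.97\cdot3\pi d_i(d_i^2+3.73)^{-5/2}>0.0074,$$

since the middle expression is smallest at $d_i=5.5$. By (10), $-T'_{i,i-1}<0.003$. Substituting in (2) gives

$$\frac1{w_{i-1}}\frac{\partial F_i}{\partial x_i}<-0.0074+0.003+5\cdot10^{-6}+\frac{10}{25\cdot3.3^4}+\frac{10}{125\cdot6.6^4}<0.$$

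The zero is therefore a strict local NE. ∎

*Remark 3.* The constants obtained in (a) and (b) are far from optimized. These two statements describe large flocks and give no useful numerical limit for small ones.

## VI. Conclusion

In the fixed-wing model, the absence of locally optimal selfish echelons depends on how the wake decays. With linear growth of the squared core radius and spacings in the range of Theorem 5, long echelons need exponentially unequal weights, and even these fail when all pairs interact. With a suitable onset of core growth, identical birds have a locally stable echelon of any length at observed spacings. No flapping or non-aerodynamic incentive is needed for this, and the two wakes can be arbitrarily close in core radius.

Our equilibria have a fixed leader, as in [6], and are only shown to resist small deviations. We have not shown that they are reached from distant initial positions, or that they remain stable with inertia and delays. The results suggest that a useful quantity to measure is how the decay rate of a bird's wake changes over the first few wingspans.

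## Appendix: Proof of Lemma 1

*Part (i).* We have $f(d,s)=\pi\langle H_{uu}\rangle_s$, where

$$H_{uu}=\frac d{\rho_0^3}-\partial_u^2\ln(\rho+d)=\frac d{\rho_0^3}-\frac1{\rho(\rho+d)}+\frac{u^2(2\rho+d)}{\rho^3(\rho+d)^2}.\tag{11}$$

In this part, $\partial_d$ and $\partial_R$ treat $d$ and $R$ as independent, while a prime includes the dependence $R(d)$. Direct differentiation gives

$$\partial_d\ln(\rho+d)=\frac1\rho,\qquad\partial_R\ln(\rho+d)=\frac1{2\rho(\rho+d)}=\frac12\int_d^\infty\frac{dt}{(t^2+u^2+R)^{3/2}}.$$

Hence $\gamma:=-(H_{uu})'=\gamma_1+\gamma_2+R'Z$, with

$$\gamma_1=\frac{3d^2}{\rho_0^5}-\frac1{\rho_0^3},\qquad\gamma_2=\frac{3u^2}{\rho^5}-\frac1{\rho^3},\qquad Z=-\int_d^\infty\partial_R\gamma_2(t,u,R)\,dt.$$

Differentiating once more,

$$\gamma'=\partial_d\gamma_1+\partial_d\gamma_2+2R'\partial_R\gamma_2+(R')^2\partial_RZ+R''Z.$$

At $r^2=R=0$ we have $\gamma_1+\gamma_2=q^{-3}$ and $\partial_d(\gamma_1+\gamma_2)=-3dq^{-5}$. For all nonnegative values of $r^2$ and $R$, the numbers $X=d^2/\rho_0^2$ and $Y=u^2/\rho^2$ lie in $[0,1]$. Therefore

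$$|\partial_{r^2}\gamma_1|=\frac{|3-15X|}{2\rho_0^5}\le\frac6{q^5},\qquad|\partial_R\gamma_2|=\frac{|3-15Y|}{2\rho^5}\le\frac6{q^5},$$

$$|\partial_{r^2}\partial_d\gamma_1|=\frac{d|105X-45|}{2\rho_0^7}\le\frac{30}{q^6},\qquad|\partial_R\partial_d\gamma_2|=\frac{d|105Y-15|}{2\rho^7}\le\frac{45}{q^6},$$

and $|\partial_R^2\gamma_2|=|105Y-15|/(4\rho^7)\le23q^{-7}$. Since $\int_d^\infty(t^2+u^2)^{-3/2}dt\le q^{-2}$, we also get $|Z|\le6q^{-4}$ and $|\partial_RZ|\le23q^{-6}$. The mean value theorem and $r^2\le R$ yield

$$|\gamma-q^{-3}|\le12Rq^{-5}+6R'q^{-4},$$

$$|\gamma'+3dq^{-5}|\le\big(75R+23(R')^2\big)q^{-6}+12R'q^{-5}+6|R''|q^{-4}.$$

Part (i) follows from $q\ge d\ge1$, $R\le0.001705d$ and $R'\le0.00021$.

*Part (ii).* Let $u$ be complex with $|\operatorname{Im}u|\le d/2$. For $t\ge d$,

$$\operatorname{Re}(t^2+u^2)\ge\max(3t^2/4,|u|^2).$$

So $H_{uu}$ and $\gamma$ are holomorphic on this strip, where $|\rho|$ and $|\rho_0|$ are at least $\max(\sqrt3d/2,|u|)$. Since $\operatorname{Re}\rho>0$, we also have $|\rho+d|\ge d$ and $|2\rho+d|\le2|\rho+d|$. Then (11) gives $|H_{uu}|\le5.01d^{-2}$.

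Likewise $|\gamma_1|\le7.7d^{-3}$, $|\gamma_2|\le6.2d^{-3}$ and $|Z|\le5d^{-4}$, so $|\gamma|\le14d^{-3}$. Applying Cauchy's estimates on discs of radius $d/2$ and multiplying by $\pi$ gives (ii).

*Part (iii).* Here $s^2-\beta^2\ge3.16(k^2-1)$. On the support of $\langle\cdot\rangle_s$,

$$u\ge1.77(k-1)\ge0.88k>\sqrt R.$$

It follows that

$$0\le\partial_u^2(u^2+R)^{-1}=\frac{6u^2-2R}{(u^2+R)^3}\le\frac6{u^4},\qquad0\le\partial_u^2(u^2+R)^{-2}=\frac{20u^2-4R}{(u^2+R)^4}\le\frac{20}{u^6}.$$

By (9), $0\le-T'\le20\pi D^2(0.88k)^{-6}\le10^{-6}k^{-4}$.

For convex $\psi$ we have $\Delta_s\psi\le\psi(s-\beta)+\psi(s+\beta)-2\psi(s)$. By (8),

$$0\le T\le D\Delta_su^{-2}\le\frac{6D\beta^2}{(s^2-\beta^2)^2}\le\frac{2D}{(k^2-1)^2}\le2\cdot10^{-4}k^{-3}.$$

On the other hand, $q^2\le400k^2+(2.5\beta k)^2\le420k^2$, so (i) gives $g\ge3\cdot10^{-4}k^{-3}$. This proves the first line of (iii).

Finally, $\ln(u^2+R)=2\operatorname{Re}\ln(u+\mathrm i\sqrt R)$ implies $|\partial_u^m\ln(u^2+R)|\le2(m-1)!\,u^{-m}$. Hence

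$$|M_s|\le\Delta_s(2/u)\le\frac{4\beta^2}{s(s^2-\beta^2)}\le\frac{2.3}{k^3-k},\qquad|M_{ss}|\le\frac{12\pi}{1.77^4(k-1)^4}\le\frac4{(k-1)^4}.$$

Also $|\partial_u^3(u^2+R)^{-1}|=24u(u^2-R)(u^2+R)^{-4}\le24u^{-5}$, so

$$|T_s|\le\frac{24\pi D}{1.77^5(k-1)^5}\le\frac{10^{-3}}{(k-1)^5}.\qquad∎$$
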